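# Minimax regret of parameter-free stochastic optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An $L$-Lipschitz convex function is to be minimized from $T$ stochastic subgradients, and the distance $D$ to the optimum is only known up to a factor $\rho$. We show that, for large $\rho$ and long enough horizons, the smallest cumulative regret that can be guaranteed with probability $1-\delta$ is
$$(1+o(1))\,LD\,\sqrt{2T\,\log\frac1\delta\cdot\frac{\log\rho}{\log\log\rho}}\,.$$
The lower bound holds for every algorithm, in dimension one. The upper bound holds on every closed convex set and needs no knowledge of $\rho$. Thus the costs of confidence and of adaptation multiply, while at fixed confidence the $\sqrt{\log\rho}$ factor of online learning can be beaten. Projected SGD without restarts attains the rate up to a universal constant. We also find the sharp constant for every moment of the regret, and show that polynomial tails are unavoidable.

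## 1 Introduction

Let $f(x)=\mathbb E[F(x,\xi)]$ be a convex function with a minimizer $x_*$ over a closed convex set $\Theta\subseteq\mathbb R^d$. At round $t$, an algorithm picks $x_t\in\Theta$ and observes $g_t\in\partial F(x_t,\xi_t)$, where the $\xi_t$ are i.i.d. and $\|g_t\|\le L$. Every query is charged, so the criterion is the cumulative regret
$$R_T=\sum_{t=1}^T\big(f(x_t)-f(x_*)\big).$$
If $D=\|x_1-x_*\|$ is known, projected SGD has regret of order $LD\sqrt{T\log(1/\delta)}$ with probability $1-\delta$. A parameter-free method only has a guess $\gamma_0$, which may be smaller than $D$ by a large factor $\rho$.

For this problem, Chzhen, Giraud and Stoltz [CGS23, Theorem 3] tune projected SGD so that, with probability $1-\delta$,
$$R_T\lesssim LD\sqrt T\,\log(\rho)\,\sqrt{\log(1/\delta)+\log\log(\rho T)}\,.\tag{1}$$
The best lower bound we are aware of comes from the bound of Carmon and Hinder on the optimization error [CH24, Theorem 2]. It is of order
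$$LD\sqrt T\,\sqrt{\log(1/\delta)+\log\log\rho}\,.\tag{2}$$
The dependence on $\rho$ differs exponentially between (1) and (2), and the two bounds disagree on whether the costs of $\rho$ and $\delta$ add or multiply. We close this gap, including the leading constant.

**Main contributions.**

1. We compute the minimax regret at confidence $1-\delta$ over all algorithms. The result is exact to first order as $\rho\to\infty$, and holds up to universal constants for all $T$, $\rho$ and $\delta\le1/2$ (Theorem 1).
2. We give a step-size rule with which projected SGD attains this rate, with no restart and no upper bound on $D$ (Theorem 2).
3. We show that the minimax $L^p$ norm of the regret is $(1+o(1))LD\sqrt{2pT\log\rho}$, and that a small median regret forces a polynomial tail (Theorem 4 and Proposition 2).

**Notation.** We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum, and $[a]_+=a\vee0$. The Euclidean ball of radius $r$ about the origin is $\mathbb B(r)$, and $\mathrm{Proj}$ is the Euclidean projection. Expectation given the past before $g_t$ is drawn is $\mathbb E_{t-1}$, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. The Kullback–Leibler divergence between Bernoulli laws is $\mathrm{kl}$. We set $D_{\gamma_0}=D\vee\gamma_0$ and
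$$K(\rho)=\frac{\log\rho}{\log\log\rho}\quad\text{for }\rho\ge16,\qquad K(\rho)=K(16)\quad\text{otherwise}.$$
The function $K$ is non-decreasing and larger than $1$.

## 2 Main result

**Assumption 1.** The set $\Theta$ is closed, convex, and contains $x_1$. Almost surely, $F(\cdot,\xi)$ is convex and $L$-Lipschitz on an open convex set containing $\Theta$. The function $f$ is finite and attains its minimum over $\Theta$, and $x_*$ is the minimizer closest to $x_1$.

An algorithm chooses $x_t$ as any measurable function of $g_1,\dots,g_{t-1}$ and of a random seed. Let $\mathcal R_\delta(T,\rho)$ be the infimum of the numbers $A$ for which some algorithm guarantees
$$\mathbb P\big(R_T>A\,LD_{\gamma_0}\big)\le\delta$$
on every instance, in any dimension, that satisfies Assumption 1 and $D\le\rho\gamma_0$. The algorithm may depend on $\Theta,x_1,L,\gamma_0,T,\delta$ and $\rho$. By scaling, $\mathcal R_\delta$ does not depend on $L$ or $\gamma_0$.

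**Theorem 1.** *Let $\delta\in(0,1/2]$ and $\ell=\log(1/\delta)$.*

*(i) For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that for $\rho\ge C_\varepsilon$ and $T\ge C_\varepsilon\,\ell K(\rho)$,*
$$1-\varepsilon\ \le\ \frac{\mathcal R_\delta(T,\rho)}{\sqrt{2T\ell K(\rho)}}\ \le\ 1+\varepsilon .$$
*The upper bound is achieved by an algorithm that does not use $\rho$.*

*(ii) There are universal constants $c,C>0$ such that for all $T\ge1$ and $\rho\ge1$,*
$$c\Big(T\wedge\sqrt{T\ell K(\rho)}\Big)\le\mathcal R_\delta(T,\rho)\le C\Big(T\wedge\sqrt{T\ell K(\rho)}\Big).$$

The lower bounds are proved in Section 3, and the upper bound in (i) is Corollary 1. In (ii), the bound $T$ is achieved by staying at $x_1$. The other bound is achieved by the following step-size rule.

> **Algorithm 1: projected SGD with factorial radii**
>
> **Input:** $x_1,\Theta,\gamma_0,L,T,\delta$.
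>
> **Definitions:** $\lambda=\sqrt{50\log(2/\delta)}$, $\quad r_k=\gamma_02^k(k!)^{1/4}$, $\quad h_k(i)=\sqrt{T/k}\vee(ki^3/T)^{1/4}$.
>
> **Initialization:** $k=1$, $i=1$.
>
> **For** $t=1,\dots,T$:
> 1. Get $g_t$ and set $x_{t+1}=\mathrm{Proj}_\Theta\Big(x_t-\dfrac{r_k}{\lambda L\,h_k(i)}\,g_t\Big)$.
> 2. If $\|x_{t+1}-x_1\|>4r_k$, set $k\leftarrow k+1$ and $i\leftarrow1$. Otherwise set $i\leftarrow i+1$.

**Theorem 2.** *Under Assumption 1, for all $\gamma_0>0$, $T\ge1$ and $\delta\in(0,1/2]$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$R_T\le2400\,LD_{\gamma_0}\sqrt{T\,K(D/\gamma_0)\log(2/\delta)}\,.$$

The proof is in Appendix A. Opening a new phase when the iterate leaves a ball around $x_1$, without restarting, is the idea of [CGS23]. We make two changes. The step decays like $i^{-3/4}$ within a phase, which makes an oversized last phase cheap. The radii can then grow factorially, which reduces the number of phases to order $K(\rho)$.

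Parameter-free online algorithms [MO14, OP16, CO18, ZCP22, GKO26] bound $\sum_t\langle g_t,x_t-x_*\rangle$ along every trajectory. The best such bounds give $\mathbb E R_T\lesssim LD_{\gamma_0}\sqrt{T\log\rho}$, which is the right order in expectation [CH24, Theorem 1]. They do not give concentration of $R_T$, because the iterates can go far beyond $x_*$. Zhang and Cutkosky [ZC22] obtain high-probability bounds up to polylogarithmic factors, in a more general online setting with noisy gradients. Our lower bound applies to that setting too. Taking $\delta=1/\rho$ and $T=\lceil\rho\rceil$ shows that a bound of order $LD_{\gamma_0}\sqrt{T\log(\rho T/\delta)}$ is impossible.

When only the final point is evaluated, distant queries are free. Carmon and Hinder [CH22] use this to bisect over step sizes, and their overhead is polynomial in $\log(1/\delta)+\log\log(\rho T)$. Later work on this criterion includes [IHC23, KCH26, ZYA+26]. Theorem 1 shows that, even at constant confidence, the dependence on $\rho$ is exponentially worse for the regret.

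## 3 Warm-up: dimension one and the lower bound

> **Warm-up setup.** Let $\Theta=\mathbb R$, $x_1=0$ and $L=\gamma_0=1$. Fix $0<s\le\varepsilon\le1/2$ and an integer $m\ge1$. Let $\Lambda=\rho^{1/m}$ and $D_k=\Lambda^k$ for $k=0,\dots,m$. In instance $k$, the function $F(x,\xi)$ equals
> $$x,\qquad -x,\qquad |x-D_k|$$
> with respective probabilities $\frac{1-s}2$, $\frac{1-\varepsilon s}2$, $\frac{(1+\varepsilon)s}2$. The oracle returns the right derivative.

In instance $k$, whose law we denote by $\mathbb P_k$,
$$f(x)-f(x_*)=s[D_k-x]_++\varepsilon s[x-D_k]_+ .$$
The gradient is $\pm1$. It equals $+1$ with probability $(1-s)/2$ if $x<D_k$, and $(1+\varepsilon s)/2$ otherwise. Biased coins with geometrically spaced kinks are also the source of (2). There, an algorithm can locate the kink by binary search. We show that small regret forces a linear search.

**Intuition.** The following heuristic explains the formula. Telling a slope $-s$ from a slope close to $0$, with error probability $\delta$, takes about $2\ell/s^2$ queries. Suppose that $m$ such tests fill the horizon. A test at a point $r>D$ costs at most about $srT/m$, which is comparable to the cost $sDT$ of not moving when $r\approx mD$. Consecutive test points can therefore be a factor $m$ apart, so $m^m\approx\rho$ and $m\approx K(\rho)$.

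Each test needs the full confidence, since a single wrong move past $D$ is too expensive. Hence $T=2m\ell/s^2$, and the regret is $sTD=D\sqrt{2T\ell K(\rho)}$.

We now turn to the proof.

**Two ways to fail.** Let $Q_t=\sum_{i\le t}[x_i]_+$. For $z\ge1$, define the undershoot and overshoot events
$$U_k=\{Q_T<\varepsilon TD_k\},\qquad O_k=\{Q_T>2zTD_k/\varepsilon\}.$$
In instance $k$ we have $R_T\ge s(TD_k-Q_T)$ and $R_T\ge\varepsilon s(Q_T-TD_k)$. Thus
$$R_T>(1-\varepsilon)sTD_k\ \text{ on }U_k,\qquad R_T>zsTD_k\ \text{ on }O_k.\tag{3}$$
The identity $\mathrm{kl}(a,b)=\int_a^b\frac{y-a}{y(1-y)}\,dy$ bounds the information carried by one query:
$$\iota:=\mathrm{kl}\Big(\frac{1-s}2,\frac{1+\varepsilon s}2\Big)\le\frac{(1+\varepsilon)^2s^2}{2(1-s^2)}\le(1+\varepsilon)^3\frac{s^2}2.\tag{4}$$

**Sharing the information between scales.** A distant query is informative about every kink below it. Yet only a few distant queries can be made before the regret is lost on the nearby instances. The next lemma uses this to count each query essentially once.

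**Lemma 1.** *Assume $\Lambda\ge4zm/\varepsilon^2$. Let each $E_k$ be either $O_k$ or $U_k\cup O_k$. Then, for every algorithm,*
$$\sum_{k=0}^{m-1}\mathrm{kl}\big(\mathbb P_m(E_k),\mathbb P_k(E_k)\big)\le(1+\varepsilon)^4\,\frac{Ts^2}2 .$$

*Proof.* Fix $k<m$, and censor the transcript by replacing $g_t$ with $0$ whenever $Q_t>2zTD_k/\varepsilon$. The sequence $(Q_t)$ is non-decreasing, and $Q_t$ is known before $g_t$ is drawn. The seed and the censored transcript determine $E_k$: the event $O_k$ occurs exactly when the last entry is $0$, and otherwise nothing is censored.

The conditional laws of a censored entry under $\mathbb P_m$ and $\mathbb P_k$ differ only in the rounds counted by
$$N_k=\#\{t\le T:\ D_k\le x_t<D_m,\ \ Q_t\le2zTD_k/\varepsilon\}.$$
By the chain rule and data processing, $\mathrm{kl}(\mathbb P_m(E_k),\mathbb P_k(E_k))$ is at most $\iota$ times the mean of $N_k$ under $\mathbb P_m$.

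Each counted round with $x_t\ge D_{k+1}$ increases $Q_t$ by at least $\Lambda D_k$. There are therefore at most $2zT/(\varepsilon\Lambda)\le\varepsilon T/m$ such rounds. The other counted rounds have $x_t\in[D_k,D_{k+1})$, and these intervals are disjoint. Hence $\sum_kN_k\le(1+\varepsilon)T$ on every trajectory, and (4) concludes. ∎

**Proposition 1.** *For every $\varepsilon\in(0,1/2]$ there is $\rho_\varepsilon$ such that, for all $\rho\ge\rho_\varepsilon$, $T\ge1$ and $\delta\in(0,1/2]$,*
$$\mathcal R_\delta(T,\rho)\ge(1-\varepsilon)^4\Big(\varepsilon T\wedge\sqrt{2T\ell K(\rho)}\Big).$$

*Proof.* Write $K=K(\rho)$ and take
$$z=1,\qquad m=\lfloor K\rfloor,\qquad s=\varepsilon\wedge(1-\varepsilon)^3\sqrt{2\ell K/T}.$$
Then $\Lambda\ge\log\rho\ge m\log\log\rho$, so Lemma 1 applies for large $\rho$.

Suppose that an algorithm achieves $A=(1-\varepsilon)sT$, and let $E_k=U_k\cup O_k$. By (3), $\mathbb P_k(E_k)\le\delta$. The complements of the $E_k$ are pairwise disjoint because $\Lambda>2/\varepsilon^2$, so their $\mathbb P_m$-probabilities sum to at most $1$.

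We average as in the proofs of Fano's inequality in [GMS20]. Let $\mathrm{ent}$ be the binary entropy. It is concave, and $\mathrm{kl}(a,b)\ge a\log(1/b)-\mathrm{ent}(a)$. Lemma 1 thus gives
$$\Big(1-\frac1m\Big)\ell-\mathrm{ent}\Big(\frac1m\Big)\le(1+\varepsilon)^4\frac{Ts^2}{2m}.$$
Since $\ell\ge\log2$, the left side exceeds $(1-\varepsilon)\ell$ once $\rho$ is large in terms of $\varepsilon$. For such $\rho$ we also have $m\ge(1-\varepsilon)K$. Hence $Ts^2>2(1-\varepsilon)^6\ell K$, which contradicts the choice of $s$. ∎

This proves the lower bound of Theorem 1(i), and that of (ii) for $\rho\ge\rho_0:=\rho_{1/2}$. For $1\le\rho<\rho_0$, an algorithm achieving $A$ with parameters $(\gamma_0,\rho)$ achieves $\rho_0A$ with parameters $(\gamma_0/\rho_0,\rho_0)$. So $\mathcal R_\delta(T,\rho)\ge\mathcal R_\delta(T,\rho_0)/\rho_0$, which completes (ii).

## 4 Meta theorem: a search over arbitrary radii

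From now on, $x_1=0$ and $L=1$. To match the constant of Proposition 1, three sources of loss must be avoided.

- **Learning the direction.** Learning a descent direction at every radius would cost about as much as the tests themselves. We learn a single direction across all radii, using the magnitude–direction decomposition of [CO18]. Constraints are handled by the surrogate gradient of [Cut20].
- **Choosing the slope.** The critical slope $s$ depends on $\rho$, which is unknown. We use a square-root boundary, as in sequential analysis [Rob70]. Within a phase it is close to a linear test of level $e^{-\ell}$, and across phases it telescopes.
- **Stopping in time.** A test at an excessive radius must end quickly. A second boundary stops the search, and certifies that little is to be gained farther away.

Given $\varepsilon\in(0,1/20]$ and $\ell\ge\log2$, set $k_0=\lceil\varepsilon^{-7}\rceil$ and
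$$\theta_k=\varepsilon\sqrt{\frac{\ell k}T},\qquad H_k=\frac{8(\ell+2\log k)}{\theta_k},\qquad\Phi(k,t)=\sqrt{2(1+5\varepsilon)\,\ell k\,(t+\varepsilon T)}\,.$$

> **Algorithm 2: radius search**
>
> **Input:** $\Theta,T,\varepsilon,\ell$, and radii $\gamma_0=r_{k_0}<r_{k_0+1}<\cdots$ tending to infinity.
>
> **Initialization:** $k=k_0+1$, $\ T_{k_0}=0$, $\ S=0$, $\ w_1=0$.
>
> **For** $t=1,\dots,T$:
> 1. Set $y_t=r_kw_t$ and $x_t=\mathrm{Proj}_\Theta(y_t)$. Get $g_t$.
> 2. Set $\tilde g_t=g_t+[-\langle g_t,\nu_t\rangle]_+\,\nu_t$, where $\nu_t=\frac{y_t-x_t}{\|y_t-x_t\|}$, or $\nu_t=0$ if $y_t=x_t$.
> 3. Set $w_{t+1}=\mathrm{Proj}_{\mathbb B(1)}(w_t-\theta_k\tilde g_t)$.
> 4. Set $c_t=-\langle\tilde g_t,w_t\rangle$ and $S\leftarrow S+c_t$.
> 5. If $S\le\theta_k(t-T_{k-1})-H_k$, **stop**.
> 6. If $S\ge\Phi(k,t)-\Phi(k-1,T_{k-1})$, set $T_k=t$, then $k\leftarrow k+1$ and $S\leftarrow0$.

Let $\tau\le T$ be the number of rounds of the search, and let $\kappa$ be the phase of its last round. If $\tau<T$, the remaining rounds are spent minimizing $f$ over $\Theta_\kappa$, where
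$$\Theta_k=\Theta\cap\mathbb B(4r_k),\qquad G_k=\min_{\Theta_k}f-f(x_*).$$
Let $k^*$ be the smallest $k>k_0$ with $r_k\ge D/\varepsilon^3$. Define the martingale differences
$$X_t=\mathbb E_{t-1}\langle\tilde g_t,y_t-x_*\rangle-\langle\tilde g_t,y_t-x_*\rangle .$$

**Theorem 3.** *Under Assumption 1, for any choice of radii, Algorithm 2 has the following properties.*

*(a) For every $k\ge k^*$, $\ \mathbb P(\kappa>k)\le(1-\varepsilon/2)\,e^{-\ell}\,\mathbb P(\kappa\ge k)$.*

*(b) Almost surely,*
$$R_\tau\le D\big(\Phi(\kappa,T)+\theta_\kappa T+\kappa\big)+r_\kappa(H_\kappa+1)+\sum_{t\le\tau}X_t .$$

*(c) If $G_k\ge2u\theta_kD>0$ with $u\ge1$, the search stops in phase $k$ with probability at most $(e^{-\ell}/k^2)^u$.*

The proof is in Appendix B. The leading term in (b) is $D\Phi(\kappa,T)\approx D\sqrt{2T\ell\kappa}$. The price of overshooting is $r_\kappa H_\kappa$, which is negligible as long as $r_\kappa/D$ is small compared with $\kappa/\log\kappa$.

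### 4.1 Application of Theorem 3: the sharp constant

The last observation dictates the radii. Take
$$\ell=\log(1/\delta),\qquad r_k=\frac{k}{\log^2k}\,r_{k-1}.$$
After a stop, run Algorithm 1 on $\Theta_\kappa$ for the remaining rounds. Start it from the origin, with initial guess $r_{\kappa-1}$, horizon $T$ and confidence parameter $\varepsilon\delta/6$.

**Corollary 1.** *There is $\rho_\varepsilon$, depending only on $\varepsilon$, such that the following holds for all $T\ge1$, $\delta\in(0,1/2]$ and $\rho\ge\rho_\varepsilon\vee(D/\gamma_0)$. With probability at least $1-\delta$, this procedure satisfies*
$$R_T\le(1+6\varepsilon)\,LD_{\gamma_0}\Big(\sqrt{2T\ell K(\rho)}+K(\rho)\Big).$$

The procedure does not use $\rho$. The term $K(\rho)$ is negligible when $T\gg\ell K(\rho)$, so the upper bound of Theorem 1(i) follows.

## 5 An extension to moments and tails

Define $\mathcal M_p(T,\rho)$ like $\mathcal R_\delta(T,\rho)$, with the requirement $\|R_T\|_p\le A\,LD_{\gamma_0}$. Rare overshoots now count in proportion to their size. By Theorem 3(a), doubling radii and $\ell$ slightly above $p\log2$ make the overshoot $p$-integrable. This choice is optimal.

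**Theorem 4.** *For every $p\ge1$ and $\varepsilon>0$ there is $C_{\varepsilon,p}$ such that, for $\rho\ge C_{\varepsilon,p}$ and $T\ge C_{\varepsilon,p}\log\rho$,*
$$1-\varepsilon\ \le\ \frac{\mathcal M_p(T,\rho)}{\sqrt{2pT\log\rho}}\ \le\ 1+\varepsilon .$$
*The upper bound is achieved by an algorithm that does not use $\rho$.*

For $p=1$, the constant $\sqrt2$ is the one obtained in [ZCP22] against adversarial losses. Theorem 4 shows that i.i.d. losses are just as hard in expectation.

Lemma 1 also constrains the whole distribution of the regret.

**Proposition 2.** *Let $\rho\ge16$, $\Psi>0$ and $T\ge16\Psi$. Suppose that an algorithm has $R_T\le LD_{\gamma_0}\sqrt{\Psi T}$ with probability at least $1/2$ whenever $D\le\rho\gamma_0$. Then, for every $z\in[16\log\rho,\sqrt\rho\,]$, there is an instance with $D\le\rho\gamma_0$ on which*
$$\mathbb P\Big(R_T>z\,LD_{\gamma_0}\sqrt{\Psi T}\Big)\ge\frac14\,z^{-81\Psi/\log\rho}.$$

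By Markov's inequality, every algorithm with expected regret of optimal order has $\Psi=O(\log\rho)$. Its worst-case tail is then polynomial over this range, with a bounded exponent, although the noise is bounded. Fan and Glynn [FG21] found a similar fragility in bandit algorithms.

Proposition 2 also shows that $\delta$ must be an input. A single algorithm satisfying the bound of Theorem 2 for all $\delta$ would have a sub-Gaussian tail, which is excluded for large $\rho$ and $T$. Both results of this section are proved in Appendix C.

## 6 Discussion

In units of $LD\sqrt T$, the minimax regret with unknown $D$ is $\sqrt{2\log(1/\delta)K(\rho)}$ at confidence $1-\delta$, and $\sqrt{2p\log\rho}$ in $L^p$. Both formulas come from a trade-off between the speed at which an algorithm moves outward and the probability that it overshoots.

**Limitations.**

**1)** The algorithms use $T$ and $L$. Large uncertainty on both $L$ and $D$ is known to have a polynomial cost [CH24, Theorem 3]. We do not treat unknown horizons.

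**2)** Our error terms vanish very slowly with $\rho$, and Algorithm 2 is only meant to identify the constant. We do not know whether a step-size rule for SGD can reach $\sqrt2$.

**3)** The lower bounds concern one stochastic subgradient per round, taken at the point played. They do not cover algorithms that observe the whole function $F(\cdot,\xi_t)$.

---

# Supplementary material

Appendices A, B and C contain the remaining proofs for Sections 2, 4 and 5. Appendix D recalls the martingale inequalities they use. Throughout, $x_1=0$, $L=1$ and $\Delta_t=f(x_t)-f(x_*)$, so that
$$0\le\Delta_t\le\mathbb E_{t-1}\langle g_t,x_t-x_*\rangle .$$

## A Analysis of projected SGD: proof of Theorem 2

In this appendix, the radii $r_k$ are those of Algorithm 1, with $r_0=\gamma_0$. Let $\eta_t$ be the step size, let $d_t=\|x_t-x_*\|$, and let $\zeta_t=\langle\mathbb E_{t-1}g_t-g_t,\,x_t-x_*\rangle$. The phase index and $\eta_t$ are predictable. Given the past, $\zeta_t$ is centered and lies in an interval of length $2d_t$. Since the projection is non-expansive,
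$$0\le2\eta_t\Delta_t\le d_t^2-d_{t+1}^2+\eta_t^2+2\eta_t\zeta_t.\tag{5}$$

Comparison with an integral gives $\sum_{i\ge1}h_k(i)^{-2}\le3$. The squared steps of phase $k$ therefore sum to at most $3r_k^2/\lambda^2$.

A non-empty phase has $k\le T$, hence $h_k\ge1$ and moves of length at most $r_k$. By induction, phase $k$ starts at norm at most $5r_{k-1}\le2.5r_k$. Its queries have norm at most $4r_k$, and the point following its last step has norm at most $5r_k$.

**Controlling the number of phases.** Let $k^\circ$ be the smallest $k\ge1$ with $r_k\ge D$, and let $r=r_{k^\circ}$. Over the phases $k\le k^\circ$, we have $\sum\eta_t^2\le4r^2/\lambda^2$ and $d_t\le5r$.

Apply Lemma 2(a) with $v=10r^2/\lambda$ and $u=\lambda/5$. With probability at least $1-\delta/2$, all partial sums of $\eta_t\zeta_t$ over these phases are at most $2r^2$. Summing (5) then gives $d_{t+1}^2\le9r^2$, hence $\|x_{t+1}\|\le4r$. On this event, phase $k^\circ$ is never left.

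Let $\rho=16\vee(D/\gamma_0)$ and $j=k^\circ-1$. If $j\ge1$, then $\log j!\ge j\log j-j$ yields
$$\log\rho\ge\log(r_j/\gamma_0)\ge\tfrac14\,j\log j .$$
Either $j\le\sqrt{\log\rho}\le K(\rho)$, or $\log j\ge\frac12\log\log\rho$ and then $j\le8K(\rho)$. In all cases, $k^\circ\le9K(\rho)$.

**One phase analysis.** Suppose that phase $k$ has $n_k\ge1$ rounds and goes from $x$ to $x'$. Then
$$\|x-x_*\|^2-\|x'-x_*\|^2\le\|x\|^2+2D\|x'-x\|\le6.25\,r_k^2+15\,r_kD .$$
Write the positive part of the sum of $\eta_t\zeta_t$ over this phase as $Z_k\sqrt3\,r_k(D+4r_k)/\lambda$, with $Z_k=0$ for an empty phase. Lemma 2(a) gives $\mathbb P(Z_k\ge u)\le e^{-u^2/2}$.

We sum (5) over the phase, and use $\Delta_t\ge0$ and $\eta_t\ge r_k/(\lambda h_k(n_k))$. This gives
$$\sum_{t\text{ in phase }k}\Delta_t\le(D\vee r_k)\,h_k(n_k)\,Y_k,\qquad Y_k=11\lambda+9Z_k .$$

**Summing over phases.** For $k<k^\circ$ we have $r_k<D$. For $k=k^\circ$ we have $r_k\le2k^{1/4}D_{\gamma_0}$ and $h_k(n_k)\le k^{1/4}\sqrt T$. Since $\sum_kn_k\le T$, Hölder's inequality gives
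$$\sum_{k\le k^\circ}(kn_k^3/T)^{1/4}\,Y_k\le\sqrt T\,\Big(\sum_{k\le k^\circ}kY_k^4\Big)^{1/4}.$$
Therefore, if phase $k^\circ$ is never left,
$$R_T\le D_{\gamma_0}\sqrt T\;V,\qquad V=\sum_{k\le k^\circ}\frac{Y_k}{\sqrt k}+\Big(\sum_{k\le k^\circ}kY_k^4\Big)^{1/4}+2\sqrt{k^\circ}\,Y_{k^\circ}.$$

A union bound over the $Y_k$ would lose the gain in $\log\log\rho$, so we use moments. Let $q$ be the largest even integer not exceeding $\lambda^2$. Then $q\ge48\log(2/\delta)\ge4$, and
$$\mathbb EZ_k^q\le2^{q/2}(q/2)!\le q^{q/2}.$$
Hence $\|Y_k\|_q\le20\lambda$. Minkowski's inequality in $L^q$ and $L^{q/4}$ gives $\|V\|_q\le100\lambda\sqrt{k^\circ}$. By Markov's inequality, $V>110\lambda\sqrt{k^\circ}$ with probability at most $1.1^{-q}\le\delta/2$. The theorem follows from $k^\circ\le9K(\rho)$ and $330\sqrt{50}\le2400$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 3

**The basic inequality.** The surrogate gradient satisfies $\|\tilde g_t\|\le\|g_t\|\le1$ and $\langle\tilde g_t,\nu_t\rangle\ge0$. The projection satisfies $\langle\nu_t,x_t-x_*\rangle\ge0$. Hence
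$$\langle\tilde g_t,y_t-x_*\rangle\ge\langle\tilde g_t,x_t-x_*\rangle\ge\langle g_t,x_t-x_*\rangle .$$
Let $w_*=x_*/D$, or $w_*=0$ if $D=0$. In phase $k$, it follows that
$$\Delta_t\le\langle\tilde g_t,y_t-x_*\rangle+X_t=(D-r_k)c_t+D\langle\tilde g_t,w_t-w_*\rangle+X_t.\tag{6}$$
The update of $w_t$ gives
$$\langle\tilde g_t,w_t-w_*\rangle\le\frac{\|w_t-w_*\|^2-\|w_{t+1}-w_*\|^2}{2\theta_k}+\frac{\theta_k}2.\tag{7}$$
Let $S_{k,n}$, $M_{k,n}$ and $R_{k,n}$ be the sums of $c_t$, $X_t$ and $\Delta_t$ over the first $n$ rounds of phase $k$. By (6) and (7),
$$0\le R_{k,n}\le(D-r_k)S_{k,n}+D\Big(\frac2{\theta_k}+\frac{\theta_kn}2\Big)+M_{k,n}.\tag{8}$$
We will use $2/\theta_k\le H_k/4$ and $\ell+2\log k\le4\ell\log k$.

In phase $k$, given the past, $X_t$ lies in an interval of length $2(r_k+D)$. For $u\ge1$, define
$$\mathcal E_k(u)=\Big\{M_{k,n}\ge\tfrac14(r_k+D)(H_k+u\theta_kn)\ \text{ for some round }n\text{ of phase }k\Big\}.$$
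Lemma 2(b), applied conditionally at the start of the phase, gives
$$\mathbb P(\mathcal E_k(u))\le e^{-u\theta_kH_k/8}\,\mathbb P(\kappa\ge k)=(e^{-\ell}/k^2)^u\,\mathbb P(\kappa\ge k).\tag{9}$$

**Proof of (a).** Fix $k\ge k^*$ and drop it from the indices, so that $D\le\varepsilon^3r$.

We first show that the phase is short. Outside $\mathcal E_k(1)$, inequality (8) gives
$$S_n\le\frac{r+3D}{r-D}\cdot\frac{H+\theta n}4\le\frac{H+\theta n}2 .$$
If the search does not stop at round $n$ of the phase, then also $S_n>\theta n-H$. Consequently
$$n<\frac{3H}\theta\le\frac{96\,T\log k}{\varepsilon^2k}\le\varepsilon^2T,\tag{10}$$
where the last step uses $k\ge\varepsilon^{-7}$ and $\varepsilon\le1/20$.

Next we compare the upper boundary with a line. Let $N=T_{k-1}+\varepsilon T$, which lies in $[\varepsilon T,(1+\varepsilon)T]$, and let $\ell'=(1+5\varepsilon)\ell$. For $n\le\varepsilon^2T\le\varepsilon N$, the threshold of line 6 satisfies
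$$\sqrt{2\ell'}\Big(\sqrt{k(N+n)}-\sqrt{(k-1)N}\Big)\ge a+\mu n,\qquad a=\sqrt{\frac{\ell'N}{2k}},\quad\mu=\sqrt{\frac{\ell'k}{2(1+\varepsilon)N}} .$$
Both $a$ and $\mu$ are known at the start of the phase. We have $a\theta\ge\varepsilon^{3/2}\ell/\sqrt2\ge0.49\,\varepsilon^{3/2}$ and $\mu\ge\theta$. Since $D/(r-D)\le\varepsilon^3/(1-\varepsilon^3)$ and $\varepsilon\le1/20$, it follows that
$$\frac D{r-D}\Big(\frac2\theta+\frac{\theta n}2\Big)\le\varepsilon(a+\mu n).$$

Suppose that phase $k+1$ is opened after round $n$, outside $\mathcal E_k(1)$. Then $S_n\ge a+\mu n$, and (8) forces
$$M_n\ge(1-\varepsilon)(r-D)(a+\mu n).$$
By Lemma 2(b), the conditional probability that this holds for some $n$ is at most
$$\exp\Big(-2a\mu(1-\varepsilon)^2\Big(\frac{r-D}{r+D}\Big)^2\Big)\le e^{-(1-3\varepsilon)\ell'}\le e^{-(1+\varepsilon)\ell},$$
because $2a\mu=\ell'/\sqrt{1+\varepsilon}$. Adding (9), the conditional probability of opening phase $k+1$ is at most $e^{-\ell}(2^{-\varepsilon}+k^{-2})\le(1-\varepsilon/2)e^{-\ell}$.

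**Proof of (b).** Set $T_\kappa=\tau$, and let $\Sigma_k$ be the sum of $c_t$ over the whole of phase $k$. Neither boundary is crossed before the last round of a phase, and $|c_t|\le1$. Thus, for every $k\le\kappa$,
$$\Sigma_k\le\Phi(k,T_k)-\Phi(k-1,T_{k-1})+1 .$$
For the same reason $\Sigma_\kappa\ge-H_\kappa-1$. Moreover, $\Sigma_k\ge0$ for $k<\kappa$. Telescoping gives
$$\sum_{k}(D-r_k)\Sigma_k\le D\big(\Phi(\kappa,T)+\kappa\big)+r_\kappa(H_\kappa+1).$$
The steps $\theta_k$ are non-decreasing and $w_1=0$. Summing (7) over the whole search therefore gives
$$\sum_{t\le\tau}\langle\tilde g_t,w_t-w_*\rangle\le\frac1{2\theta_{k_0+1}}+\frac{\theta_\kappa T}2\le\theta_\kappa T,$$
where we used $\varepsilon^2\ell k_0\ge1$. Summing (6) proves (b).

**Proof of (c).** If $G_k>0$, then $D>4r_k$. Queries of phase $k$ satisfy $\|x_t\|\le\|y_t\|\le r_k$, so $\Delta_t\ge G_k$. Suppose that the search stops at round $n$ of this phase, outside $\mathcal E_k(u)$. Then (8) gives
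$$nG_k\le(D-r_k)(\theta_kn-H_k)+D\Big(\frac{H_k}4+\frac{\theta_kn}2\Big)+\frac{5D}{16}(H_k+u\theta_kn)<2u\theta_kDn .\tag{11}$$
So, when $G_k\ge2u\theta_kD$, a stop in phase $k$ implies $\mathcal E_k(u)$. The bound (9) concludes. ∎

### B.2 Proof of Corollary 1

Fix $\varepsilon$. Below, $o(\cdot)$ refers to $\rho\to\infty$, uniformly in $T$, $\delta$ and the instance.

Let $\bar k$ be the smallest $k>k_0$ with $r_k\ge\rho\gamma_0/\varepsilon^3$, so that $k^*\le\bar k$. Since $\log(r_k/\gamma_0)\sim k\log k$, we have $\bar k=(1+o(1))K(\rho)$. Set
$$B=D_{\gamma_0}\Big(\sqrt{2T\ell\bar k}+\bar k\Big).$$

**The good event.** We exclude four events.

1. The event $\kappa>k^*$. By Theorem 3(a), its probability is at most $(1-\varepsilon/2)\delta$.
2. The union of the $\mathcal E_k(1)$. By (9), its probability is at most $\delta/k_0\le\varepsilon\delta/6$.
3. The event that the sum of $X_t$ over the phases $k<k^*$ exceeds $2\varepsilon^{-3}D\sqrt{2T\log(6/(\varepsilon\delta))}$, a quantity which is $o(B)$. In these phases $r_k+D\le2\varepsilon^{-3}D$, so Lemma 2(a) bounds its probability by $\varepsilon\delta/6$.
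4. The event that the bound of Theorem 2 fails in the second stage. Conditionally on the search, its probability is at most $\varepsilon\delta/6$.

These probabilities sum to at most $\delta$. We now assume that none of the four events occurs.

**Regret of the search.** For $k\le k^*$ we have $r_{k-1}\le\varepsilon^{-3}D_{\gamma_0}$. Hence
$$r_k\le\varepsilon^{-3}D_{\gamma_0}\frac{\bar k}{\log^2\bar k}=o(B),\qquad r_kH_k\le32\,\varepsilon^{-4}D_{\gamma_0}\frac{\sqrt{T\ell\bar k}}{\log\bar k}=o(B).$$

Suppose that phase $k^*$ is reached. Every round $n$ of this phase before the last satisfies (10), so $M_{k^*,n}\le(r_{k^*}+D)H_{k^*}$. The last increment is at most $2(r_{k^*}+D)$. Together with item 3, this shows that $\sum_{t\le\tau}X_t\le o(B)$.

Theorem 3(b) now gives
$$R_\tau\le D\big(\Phi(\bar k,T)+\theta_{\bar k}T+\bar k\big)+o(B).$$

**Regret after a stop.** By (11) with $u=1$, we have $TG_\kappa\le2\theta_{\bar k}TD$.

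The function $f$ has a minimizer over $\Theta_\kappa$ of norm at most $D\wedge4r_\kappa$, and $4r_\kappa/r_{\kappa-1}\le4\bar k$. Theorem 2 also covers a run interrupted before its horizon, since the terms of the regret are non-negative. It bounds the regret against this minimizer by
$$2400\,\varepsilon^{-3}D_{\gamma_0}\sqrt{T\,K(4\bar k)\log(12/(\varepsilon\delta))}=o(B).$$

**Conclusion.** We have
$$\Phi(\bar k,T)\le(1+3\varepsilon)\sqrt{2T\ell\bar k},\qquad3\theta_{\bar k}T\le2.2\,\varepsilon\sqrt{2T\ell\bar k}.$$
Thus $R_T\le(1+5.2\varepsilon+o(1))B$, which gives the claim for large $\rho$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 4

**Upper bound.** Fix $\varepsilon\le1/20$. Run Algorithm 2 with $r_k=2r_{k-1}$ and $\ell=(1+\varepsilon)p\log2$. After a stop, run projected SGD on $\Theta_\kappa$ from the origin, with constant step $4r_\kappa/\sqrt T$. Below, $C$ denotes constants that depend only on $\varepsilon$ and $p$.

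We have $k^*\le\bar k:=k_0+\lceil\log_2(\rho/\varepsilon^3)\rceil$ and $r_{k^*}\le2\varepsilon^{-3}D_{\gamma_0}$. Theorem 3(a) gives $\mathbb P(\kappa\ge k^*+j)\le2^{-(1+\varepsilon)pj}$. Therefore
$$\|\sqrt\kappa\|_p\le\sqrt{\bar k}+C,\qquad\|\kappa\|_p\le\bar k+C,\qquad\|r_\kappa\|_p\le CD_{\gamma_0}.$$
Also $H_k\le C\sqrt T$ for all $k$, and $\sum_{t\le\tau}X_t^2\le4T(r_\kappa+D)^2$. Theorem 3(b) and Lemma 3 yield
$$\|R_\tau\|_p\le D\big(\Phi(\bar k,T)+\theta_{\bar k}T+\bar k\big)+CD_{\gamma_0}\sqrt T .$$

In the second stage, we sum (5) with a minimizer over $\Theta_\kappa$ in place of $x_*$. The regret against this minimizer is at most $4r_\kappa\sqrt T$ plus a martingale with increments bounded by $16r_\kappa$. By Lemma 3, its $L^p$ norm is at most $CD_{\gamma_0}\sqrt T$.

It remains to bound $TG_\kappa$ on the event of a stop. This term vanishes if $D=0$ or $\kappa\ge k^*$. For $k<k^*$, let $u_k=G_k/(2\theta_kD)$. Theorem 3(c) gives
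$$\mathbb E\big[(TG_\kappa)^p\mathbf 1_{\rm stop}\big]\le(2\theta_{\bar k}TD)^p\Big(1+\sum_{k:\,u_k\ge1}u_k^p\,(e^{-\ell}/k^2)^{u_k}\Big)\le2\,(2\theta_{\bar k}TD)^p,$$
because $u^pe^{-\ell u}\le(u2^{-u})^p\le1$.

Since $\ell\bar k=(1+\varepsilon+o(1))\,p\log\rho$, we obtain for large $\rho$
$$\|R_T\|_p\le(1+8\varepsilon)\,D_{\gamma_0}\Big(\sqrt{2pT\log\rho}+\log_2\rho\Big).$$
The last term is negligible when $T\gg\log\rho$.

**Lower bound.** This is a two-point argument, as in [CH24, Theorem 1], with a finer control of the likelihood ratio. In the setup of Section 3, take
$$m=1,\qquad z=\varepsilon^2\rho/4,\qquad s=\varepsilon\wedge(1-\varepsilon)^2\sqrt{2p\log(\rho)/T},$$
with $\rho$ large enough that $z\ge1$.

Suppose that an algorithm achieves $A=(1-\varepsilon)^2sT$. By (3) and Markov's inequality, $\mathbb P_0(O_0)\le z^{-p}$ and $\mathbb P_1(U_1)\le1-\varepsilon$. The complement of $U_1$ is contained in $O_0$, so $\mathbb P_1(O_0)\ge\varepsilon$.

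Let $\mathcal L=\log(d\mathbb P_1/d\mathbb P_0)$ be the log-likelihood ratio of the full transcript. Under $\mathbb P_1$, each of its $T$ increments has conditional mean at most $\iota$. Each also lies, given the past, in an interval of length $2\operatorname{artanh}(s)+2\operatorname{artanh}(\varepsilon s)\le4s$. By Chebyshev's inequality,
$$\mathbb P_1\Big(\mathcal L>T\iota+s\sqrt{8T/\varepsilon}\Big)\le\frac\varepsilon2 .$$
A change of measure and (4) then give
$$\Big(\frac{4}{\varepsilon^2\rho}\Big)^p\ge\mathbb P_0(O_0)\ge\frac\varepsilon2\exp\Big(-(1-\varepsilon)\,p\log\rho-4\sqrt{p\log(\rho)/\varepsilon}\Big).$$
This is false for large $\rho$. Hence
$$\mathcal M_p(T,\rho)\ge(1-\varepsilon)^4\Big(\varepsilon T\wedge\sqrt{2pT\log\rho}\Big).$$
As $\varepsilon$ is arbitrary in both bounds, the theorem follows. ∎

### C.2 Proof of Proposition 2

In the setup of Section 3, take $\varepsilon=1/2$, $s=2\sqrt{\Psi/T}\le1/2$ and $m=\lfloor\log\rho/(2\log z)\rfloor\ge1$. Then $\Lambda\ge z^2\ge16zm$, so Lemma 1 applies.

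By (3) and the hypothesis, $\mathbb P_m(U_m)\le1/2$. For $k<m$, the complement of $U_m$ is contained in $O_k$, so $\mathbb P_m(O_k)\ge1/2$. Lemma 1 provides some $k<m$ with
$$\frac12\log\frac1{\mathbb P_k(O_k)}-\log2\le\frac{81\,\Psi}{8m}.$$
Since $m\ge\log\rho/(4\log z)$, we get $\mathbb P_k(O_k)\ge\frac14z^{-81\Psi/\log\rho}$. On $O_k$, inequality (3) gives $R_T>2zD_k\sqrt{\Psi T}$. ∎

## D Auxiliary results

Both results below are classical.

**Lemma 2.** *Let $M_n$ be a martingale with $M_0=0$. Assume that, given the past, its $i$-th increment lies in an interval of length $2b_i$, where $b_i$ is predictable.*

*(a) If $\sum_ib_i^2\le v^2$ almost surely, with $v>0$, then $\mathbb P(\exists n:M_n\ge uv)\le e^{-u^2/2}$ for all $u>0$.*

*(b) If $b_i\le b$ for all $i$, with $b>0$, then $\mathbb P(\exists n:M_n\ge b(a+\mu n))\le e^{-2a\mu}$ for all $a,\mu>0$.*

*Proof.* By Hoeffding's lemma, $\exp\big(\alpha M_n-\frac{\alpha^2}2\sum_{i\le n}b_i^2\big)$ is a non-negative supermartingale started at $1$. By Ville's inequality, it ever reaches $e^y$ with probability at most $e^{-y}$. Take $\alpha=u/v$ for (a) and $\alpha=2\mu/b$ for (b). ∎

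**Lemma 3** ([BDG72]). *For every $p\ge1$ there is $C_p$ such that every martingale $M$ with $M_0=0$ satisfies*
$$\|M_T\|_p\le C_p\,\Big\|\Big(\sum_{t\le T}(M_t-M_{t-1})^2\Big)^{1/2}\Big\|_p .$$
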